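# The limits of saturation: sharp cluster-size conditions for g-computation in cluster randomized trials with informative cluster sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-size saturated models with g-computation (CS-g) add cluster size and its interaction with treatment to a mixed model or generalized estimating equation. When cluster sizes are bounded, they estimate marginal treatment effects consistently under arbitrary misspecification. We ask which cluster-size distributions preserve this robustness, and give necessary and sufficient conditions for the logit, identity and log links with bounded outcomes. For the individual-average effect, the logit link needs only a finite mean size. The identity link is robustly consistent exactly when size lies in the domain of attraction of the normal law, and robustly root-$m$ consistent in the number of clusters $m$ exactly when size has four moments. The log link obeys an explicit tail criterion and needs every exponential moment for the root-$m$ rate. When consistency fails, the bias that saturation was meant to remove can return multiplied by a random factor, which we identify through a generalized arcsine law. With lognormal sizes, risk increasing in size and no treatment effect, the log-link risk ratio estimate tends to zero or infinity according to which arm contains the largest cluster. We also find the sharp worst-case variance inflation caused by saturation. Finally, capping size in both the regressor and the design effect removes the additional tail conditions.

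**Keywords:** cluster randomized trial, informative cluster sizes, saturation, g-computation, heavy tails, arcsine law

## 1 Introduction

In a cluster randomized trial (CRT), outcomes may depend on the size of the cluster in which they are measured. With such informative cluster sizes, the individual-average and cluster-average treatment effects (iATE, cATE) can differ. A basic linear mixed-effects model (LMM) or exchangeable generalized estimating equation (GEE) may estimate neither [1]. Independence estimating equations (IEE) and model-robust standardization avoid this bias [1, 2].

Lee, Harhay and Li [3] showed that the exchangeable model can itself be repaired by adding cluster size and a treatment × size interaction, followed by g-computation. Their CS-g estimator works because the design effect is linear in size, so the fitted model reproduces the observed mean of each arm. This is an instance of internal bias calibration [4]. Their theory assumes bounded sizes, and their simulations use Poisson mixtures and uniform sizes.

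Boundedness might seem a technical convenience, since the calibration identity does not use it. However, size plays three roles in CS-g: it weights the estimand, determines the design effect, and is the regressor along which predictions pass from one arm to the other. We therefore ask: *for exactly which size distributions does saturation deliver robustness?*

The closest earlier work is that of Su and Ding [5]. They give sufficient conditions for least-squares adjustment with unequal clusters, note that individual-level adjustment can lose efficiency, and observe by simulation that adjusting cluster totals for size causes bias when one cluster is large. Bugni et al. [6] allow unbounded random sizes under moment conditions. Chiang, Sasaki and Wang [7] characterize asymptotic normality of the least-squares $t$-statistic under heavy-tailed sizes. Yomakou et al. [8] allow arbitrary sizes in cluster-balanced estimating equations, but require uniformly integrable scores, which can fail when size is a regressor. Kelley and Wager [9] study higher-order costs of regression adjustment, including for heavy-tailed covariates. None of these results determines when CS-g is consistent. The failures found below concern the point estimate, and occur where the unadjusted IEE is consistent.

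We first give the assumptions, estimands and estimators (Sections 2–4). We then characterize consistency and describe its failure (Section 5), characterize the root-$m$ rate and worst-case efficiency (Section 6), and give a repair (Section 7). Examples and a discussion follow (Sections 8 and 9). Proofs omitted from the text are in the Appendix.

## 2 Assumptions

Cluster $i\in\{1,\dots,m\}$ has size $N_i$, assignment $Z_i\in\{0,1\}$, and potential outcomes $Y_{ik}(z)$ with cluster average $\bar Y_i(z)$. We observe $Y_{ik}=Y_{ik}(Z_i)$, with average $\bar Y_i$. The estimand weight $\lambda=\lambda(N)$ is $N$ for the iATE and $1$ for the cATE.

**A1.** (*Sampling*) Clusters are independent and identically distributed, and members of a cluster are identically distributed given its size. The size $N$ is a nonconstant positive integer with $E[\lambda]<\infty$.

**A2.** (*Randomization*) $Z$ is independent of size and potential outcomes, with $\pi_z=P(Z=z)\in(0,1)$.

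**A3.** (*Bounded outcomes*) Outcomes lie in $[0,1]$, and $p_z(N)=E[\bar Y(z)\mid N]$ lies in $(0,1)$.

**A4.** (*Positive working correlation*) The working correlation $\hat\rho\in[0,1]$ is prespecified or estimated, and $P(\hat\rho\ge\rho_0)\to1$ for some $\rho_0>0$.

A3 ensures that any failure is due to cluster sizes rather than extreme outcomes. A4 does not require $\hat\rho$ to converge. Section 5.2 verifies it for standard estimators.

We write $\mathbb P$ for the sample average over all clusters and $\mathbb P_z$ for the average in arm $z$. Also, $I_z=I\{Z=z\}$, $\hat\pi_z=\mathbb P[I_z]$, $\bar F(n)=P(N\ge n)$ and $E[X;A]=E[X\,I\{A\}]$. The abbreviation "w.h.p." means with probability tending to one.

## 3 Treatment Effect Estimands and the Bias of the Basic Model

The targets are
$$\mu_z=\frac{E[\lambda\bar Y(z)]}{E[\lambda]},\qquad \Delta=\mu_1-\mu_0 .$$
For a working correlation $\rho$, let $d(n)=1+(n-1)\rho$ be the design effect and let $w=\lambda/d(N)$. Sample quantities use $\rho=\hat\rho$. We always have $\lambda/N\le w\le\lambda$, and $w\le\lambda/(\rho_0N)$ when $\rho\ge\rho_0$.

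The IEE and the basic exchangeable model estimate $\mu_z$ by, respectively,
$$\tilde\mu_z=\frac{\mathbb P_z[\lambda\bar Y]}{\mathbb P_z[\lambda]},\qquad \tilde\eta_z=\frac{\mathbb P_z[w\bar Y]}{\mathbb P_z[w]} .$$
The IEE is consistent under A1–A3, and root-$m$ consistent if $E[\lambda^2]<\infty$. By the uniform law of large numbers,
$$\tilde\mu_z-\tilde\eta_z=\delta_z(\hat\rho)+o_p(1),\qquad \delta_z(\rho)=\mu_z-\frac{E[w\bar Y(z)]}{E[w]} .$$

Thus $\delta_z$ is the discrepancy that saturation is designed to remove. It is a positive multiple of the $\lambda$-weighted covariance of $p_z(N)$ and $-1/d(N)$. If $p_z$ is monotone and nonconstant, $\delta_z$ is therefore bounded away from zero on $[\rho_0,1]$. It is positive when $p_z$ is nondecreasing.

## 4 Cluster-size Saturated Models with g-computation

### 4.1 The estimator

We study the specification of [3] without additional covariates. Let $\phi$ be the inverse of the identity, log or logit link. The identity link includes the saturated LMM. Given $\hat\rho$, the estimating equations separate by arm:
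$$\mathbb P_z\big[w\,(1,N)^\top\{\bar Y-\hat f_z(N)\}\big]=0,\qquad \hat f_z(n)=\phi(\hat a_z+\hat b_zn). \tag{1}$$
G-computation gives
$$\hat\mu_z=\frac{\mathbb P[\lambda\hat f_z(N)]}{\mathbb P[\lambda]},\qquad \hat\Delta=\hat\mu_1-\hat\mu_0 .$$
Since $\lambda=w\,d(N)$ and $d$ is affine, (1) implies the calibration identity of [3]:
$$\mathbb P_z[\lambda(\bar Y-\hat f_z)]=0. \tag{2}$$
Consequently,
$$\mathbb P[\lambda](\hat\mu_z-\mu_z)=\mathbb P\Big[\frac{I_z}{\pi_z}\lambda(\bar Y-\mu_z)\Big]+\mathbb P\Big[\Big(1-\frac{I_z}{\pi_z}\Big)\lambda(\hat f_z-\mu_z)\Big]. \tag{3}$$

**Lemma 1.** *Under A1–A3, there is a fixed compact set such that w.h.p., for every working correlation in $[0,1]$, (1) has a unique solution and that solution lies in the set.*

The failures below therefore do not come from diverging regression coefficients.

### 4.2 Exact representations

For the identity and log links, define
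$$G_z(b)=\mathbb P_z[\lambda\phi(bN)],\qquad \Gamma_z(b)=\frac{\mathbb P_z[\lambda]}{\mathbb P[\lambda]}\Big\{\hat\pi_z+\hat\pi_{1-z}\frac{G_{1-z}(b)}{G_z(b)}\Big\}.$$
The factor $\Gamma_z$ measures imbalance between the sizes in the two arms. For the identity link we take $b>0$, and $\Gamma_z$ does not depend on $b$.

**Lemma 2.** *Under A1–A4, the following hold w.h.p.*

*(a) For the identity link,*
$$\hat\mu_z=\tilde\mu_z+(\tilde\mu_z-\tilde\eta_z)\,\kappa_z(\Gamma_z-1), \tag{4}$$
*where $1\le\kappa_z=O_p(1)$. If $E[\lambda N]=\infty$, then $\kappa_z\to_p1$.*

*(b) For the log link,*
$$\hat\mu_z=\tilde\mu_z\,\Gamma_z(\hat b_z), \tag{5}$$
*and $G_z(\hat b_z)$ lies between two positive constants. The slope solves $D_z(\hat b_z)=\hat R_z$, where*
$$D_z(b)=\frac{G_z(b)}{\mathbb P_z[we^{bN}]},\qquad \hat R_z=\frac{\mathbb P_z[\lambda\bar Y]}{\mathbb P_z[w\bar Y]},$$
*and $D_z$ is strictly increasing.*

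Equation (4) shows that saturation multiplies the discrepancy of the basic model by a chance imbalance. The discrepancy disappears only if that imbalance does.

## 5 Necessary and Sufficient Conditions for Robust Consistency

We call CS-g *robust* at a size distribution if $\hat\mu_z\to_p\mu_z$ in both arms, for all outcome distributions and working correlations satisfying A1–A4. We call it *root-$m$ robust* if all these errors are $O_p(m^{-1/2})$. Using $\hat\Delta$ gives the same definitions, because an arm with constant outcomes is fitted exactly.

For the identity and log links, define $s_n$ and $\Lambda(n)$ by
$$\lambda(n)\,\phi(s_nn)\,\bar F(n)=1,\qquad \Lambda(n)=E[\lambda\,\phi(s_nN);\,N<n].$$
Set $\Lambda(n)=\infty$ when $\bar F(n)=0$. A trial with about $1/\bar F(n)$ clusters contains about one cluster of size $n$ or more. At slope $s_n$, that cluster makes a non-negligible contribution to g-computation, and $\Lambda(n)$ measures the contribution of all smaller clusters.

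**Theorem 1.** *Let the size distribution satisfy A1.*

*(a) With the logit link, CS-g is robust.*

*(b) With the identity link, CS-g is robust if and only if*
$$\Lambda(n)=\frac{E[\lambda N;\,N<n]}{n\,\lambda(n)\bar F(n)}\longrightarrow\infty .$$

*(c) With the log link, CS-g is robust if and only if*
$$\Lambda(n)=E\big[\lambda\,\{\lambda(n)\bar F(n)\}^{-N/n};\,N<n\big]\longrightarrow\infty .$$

*When the condition in (b) fails, $\hat\mu_1$ is not bounded in probability for any monotone nonconstant $p_1$. When the condition in (c) fails, the same holds for a step function $p_1$ that depends only on the size distribution and $\rho_0$.*

For the iATE, (b) is the classical condition for $N$ to lie in the domain of attraction of the normal law [10, XVII.5]. Part (a) follows from the usual argument for calibrated predictions [11] and serves as a benchmark. Parts (b) and (c) rest on the next lemma, whose identity-link case is a form of the classical criterion for a sum to dominate its largest term [12].

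**Lemma 3.** *Assume A1 and A2, with the identity or log link.*

*(i) If $\Lambda(n)\to\infty$, then for all $0<c<C$,*
$$\sup\big\{|G_{1-z}(b)/G_z(b)-1|:\ c\le G_z(b)\le C\big\}\to_p0 .$$

*(ii) Otherwise, there are a constant $C$, sample sizes $m_j\to\infty$ and slopes $\beta_j>0$ such that, along $m=m_j$ and for every $x$,*
$$\liminf_j P\{G_1(\beta_j)\le C,\ G_0(\beta_j)\ge x\}>0 .$$

*Proof of Theorem 1.* (a) For fixed coefficients, both summands in (3) have mean zero. They are bounded by a multiple of $\lambda$, so Lemma 1 and the uniform law of large numbers give consistency.

(b) If $\Lambda(n)\to\infty$, Lemma 3(i) at $b=1/\mathbb P_z[\lambda N]$ gives $\Gamma_z\to_p1$, and (4) gives consistency. Otherwise, $\Gamma_1$ is not bounded in probability by Lemma 3(ii). For monotone nonconstant $p_1$, the multiplier of $\Gamma_1-1$ in (4) is w.h.p. bounded away from zero. Hence $\hat\mu_1$ is not bounded in probability.

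(c) Sufficiency follows from Lemmas 2(b) and 3(i). If the condition fails, then $N$ is unbounded. Take
$$p_1(n)=\epsilon+\tfrac12I\{n\ge n_0\},\qquad 0<\epsilon<\tfrac12. \tag{6}$$
Then $\hat R_1=R(\hat\rho)+o_p(1)$, where for $\rho\ge\rho_0$,
$$R(\rho)=\frac{E[\lambda p_1]}{E[wp_1]}\ge\frac{E[\lambda;N\ge n_0]}{2\epsilon E[\lambda]+E[\lambda;N\ge n_0]/(\rho_0n_0)} .$$
This lower bound is arbitrarily large when $n_0$ is large and $\epsilon$ is then small. Choose it to exceed $C/E[\lambda/N]$, with $C$ from Lemma 3(ii).

On the event in that lemma, $D_1(\beta_j)\le C/\mathbb P_1[\lambda/N]$. Outside an event of vanishing probability, it follows that $\hat b_1\ge\beta_j$, and so
$$\hat\mu_1\ge e^{\hat a_1}\hat\pi_0\,G_0(\beta_j)/\mathbb P[\lambda]\ge c'x .$$
By Lemma 1, $c'>0$ does not depend on $x$. Since $x$ is arbitrary, $\hat\mu_1$ is not bounded in probability. $\square$

### 5.1 Limits when consistency fails

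For $0<k<1$, let $\xi_0,\xi_1$ be independent positive stable variables with $E[e^{-s\xi_z}]=\exp(-\pi_zs^k)$, and put $B_z=\xi_z/(\xi_0+\xi_1)$. This ratio has the generalized arcsine law [13, 14]. For $k=0$, let $B_1=1-B_0$ be Bernoulli$(\pi_1)$.

**Theorem 2.** *Assume A1–A4. Consider the arms in which $|\delta_z(\hat\rho)|$ w.h.p. exceeds a positive constant. Jointly over those arms, in the extended real line,*
$$\frac{\hat\mu_z-\mu_z}{\delta_z(\hat\rho)}\ \to_d\ \frac{\pi_z}{B_z}-1$$
*in each of the following cases.*

*(a) The link is the identity, and $P(\lambda N>x)$ is regularly varying with index $-k$, where $0<k<1$.*

*(b) The link is the log, $\delta_z(\hat\rho)>0$ w.h.p. in those arms, and $N$ is a Weibull variable with shape $k\in(0,1)$, rounded up.*

*(c) As in (b), but $N$ is a lognormal variable rounded up, and $k=0$.*

For the iATE, case (a) covers size distributions with tail index $2k\in(1,2)$. In cases (b) and (c), $N$ has finite moments of every order, and the IEE is root-$m$ consistent.

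In those two cases the fitted slope tends to zero, and (2) is satisfied by assigning very large predictions to a few of the largest clusters. This resembles condensation in random allocation models [15]. G-computation then applies the same curve to the largest clusters of the other arm, which have different sizes.

Suppose, for example, that treatment has no effect on anyone, risk increases with size, and sizes are lognormal. The basic exchangeable model estimates the risk ratio consistently, because its biases in the two arms agree. **The saturated log-link estimate tends to infinity if the largest cluster is a control, and to zero if it is treated.**

### 5.2 Estimated working correlations

Standard estimators of $\rho$ satisfy A4 in the main cases of failure.

**Lemma 4.** *Assume A1–A3 with $\lambda=N$. Then A4 holds in each of the following cases.*

*(a) $\hat\rho$ is the maximum likelihood estimator in the saturated LMM. Moreover, $E[N^2]=\infty$, $\operatorname{Var}\{\bar Y(1)\mid N\}\ge v>0$, and outcomes vary within a cluster with positive probability.*

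*(b) The link is the log, and $\hat\rho$ is the mean within-cluster product of Pearson residuals divided by their mean square, truncated to $[0,\bar\rho]$ for some $\bar\rho\in(0,1)$. The residuals may come from (1) at any working correlation in $[0,1]$, including $\hat\rho$ itself. Moreover, $E[N^2]<\infty$, each $p_z$ is nondecreasing and nonconstant, and distinct cluster members are positively correlated given size and arm.*

## 6 Root-$m$ Consistency and Efficiency

**Theorem 3.** *Let the size distribution satisfy A1 and $E[\lambda^2]<\infty$. Then CS-g is root-$m$ robust*

*(a) always, with the logit link;*

*(b) if and only if $E[\lambda^2N^2]<\infty$, with the identity link;*

*(c) if and only if $E[e^{tN}]<\infty$ for every $t$, with the log link.*

For the iATE, saturating an LMM thus raises the requirement from the IEE's two moments to four. For the cATE, it introduces a second-moment requirement where the simple average of cluster means has none.

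Saturation can also be costly when sizes are bounded. Let $\nu=E[\lambda N]/E[\lambda]$ and
$$r=\operatorname{corr}\{\lambda(N-\nu),\ 1/d(N)\}.$$

**Theorem 4.** *Assume A1–A3, the identity link, $E[\lambda^2N^2]<\infty$, and $\hat\rho\to_p\rho$ for a constant $\rho>0$. The CS-g and IEE estimators of $\Delta$ are asymptotically normal, with variances $V_{CS}/m$ and $V_{IEE}/m$. With the size distribution and $\rho$ held fixed,*
$$\sup\frac{V_{CS}}{V_{IEE}}=\frac1{r^2},$$
*where the supremum is over outcome distributions with $V_{IEE}>0$. It equals one if and only if $N$ takes exactly two values.*

The proof shows that the saturated slope is an instrumental-variable coefficient, with regressor $\lambda(N-\nu)$ and instrument $1/d(N)$. The worst case is large when that instrument is weak. The factor $1/r^2$ can be computed at the design stage, from the cluster sizes and a planning value of $\rho$.

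## 7 Capped Saturation

Fix an integer $K$ larger than the smallest possible size, and put $S=\min(N,K)$. The *capped* estimator solves
$$\mathbb P_z\Big[\frac{\lambda}{d(S)}(1,S)^\top\{\bar Y-\phi(\hat a_z+\hat b_zS)\}\Big]=0 \tag{7}$$
and applies ordinary g-computation to $\hat f_z=\phi(\hat a_z+\hat b_zS)$.

This is a GEE with regressor $S$, in which clusters larger than $K$ have working correlation $\hat\rho(K-1)/(N-1)$. It equals CS-g when no cluster exceeds $K$. Limiting extreme covariate values is a familiar safeguard in regression adjustment [16]. Here the design effect must be capped as well, to preserve (2). The estimand weight $\lambda$ is unchanged.

**Theorem 5.** *Under A1–A3, the capped estimator is consistent for each of the three links and any $\hat\rho\in[0,1]$. If $E[\lambda^2]<\infty$, it is root-$m$ consistent. If, in addition, $\hat\rho$ converges in probability to a constant, then $\sqrt m(\hat\Delta-\Delta)\to_dN(0,V)$, and $V$ is consistently estimated by $\mathbb P[(\widehat{\mathrm{IF}}_1-\widehat{\mathrm{IF}}_0)^2]$, where*
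$$\widehat{\mathrm{IF}}_z=\frac{\lambda}{\mathbb P[\lambda]}\Big\{\frac{I_z}{\pi_z}(\bar Y-\hat f_z)+\hat f_z-\hat\mu_z\Big\}.$$

## 8 Examples

### 8.1 Common size distributions

Table 1 applies Theorems 1–3 to the iATE. Count distributions exclude zero, and "power law" means $P(N=n)\propto n^{-\alpha-1}$. All simulations in [3] fall in the first row.

**Table 1.** Guarantees for uncapped CS-g over all bounded outcome distributions.

| Size distribution | Logit | Identity | Log |
|---|---|---|---|
| Bounded, or finite Poisson mixture | root-$m$ | root-$m$ | root-$m$ |
| Negative binomial | root-$m$ | root-$m$ | consistent, not root-$m$ |
| Lognormal, Weibull with $k<1$, or power law with $\alpha>4$ | root-$m$ | root-$m$ | not robust |
| Power law, $2<\alpha\le4$ | root-$m$ | consistent, not root-$m$ | not robust |
| Power law, $1<\alpha<2$ | consistent | not robust | not robust |

Two log-link entries need a calculation. For negative binomial sizes, $s_n$ tends to the finite exponential decay rate $t$ of the tail, and Fatou's lemma gives $\liminf\Lambda(n)\ge E[Ne^{tN}]=\infty$. For a power law, $\Lambda(n)$ has order $\sum_{j<n}j^{-\alpha}n^{(\alpha-1)j/n}$. Splitting this sum at $n/\log n$ and $n/2$ shows that it is bounded.

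### 8.2 Bounded sizes

Take $\lambda=N$ and $\rho=0.05$, with sizes 10, 50 and 250 having probabilities 0.50, 0.45 and 0.05. Then $\nu=107.5$ and $1/r^2\approx9.4$. This worst case uses outcomes without residual noise.

For a noisy example, take binary outcomes, equal allocation and no treatment effect. Let the risk be 0.2 in clusters of size 10 and 0.5 otherwise, with intracluster correlation 0.05 given size. Equation (9) in the Appendix gives
$$\frac{V_{CS}}{V_{IEE}}\approx\frac{62.60+54.87}{62.60+9.42}\approx1.63 .$$

## 9 Discussion

The link function determines how much variation in cluster size saturation can tolerate. Calibration fixes the total prediction in the arm used for fitting. Robustness also requires that total to carry over to the other arm. Bounded predictions ensure this, while linear and exponential predictions require the conditions of Theorem 1.

Actual cluster sizes are finite, but this does not give a uniform guarantee. For any $m$, truncating a failing size distribution sufficiently far out changes both the estimand and the law of the trial arbitrarily little. Convergence under bounded sizes is therefore not uniform in the bound. When a few clusters are much larger than the rest, the results support examining $1/r^2$ and prespecifying a cap.

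This work has some limitations. It treats bounded outcomes and models without further covariates. The counterexample for Theorem 3(c) uses a prespecified working correlation. Theorem 2 gives no rate of convergence, and we have not studied its accuracy at typical trial sizes. The finite-sample choice of $K$ also remains open.

## Appendix: Proofs of Lemmas 1–4 and Theorems 2–5

We use four standard facts.

**F1.** The law of large numbers holds uniformly over functions that depend continuously on a parameter in a compact set and have an integrable envelope [17, Example 19.8].

**F2.** For fixed functions $g,x$, a constant $c$, and continuous monotone $\phi$, the functions $g\{\phi(a+bx)-c\}$ form a VC-subgraph class. Any subclass with a square-integrable envelope is Donsker [18, Sections 2.5–2.6].

**F3.** If $X_i\ge0$ are i.i.d. with tail regularly varying of index $-k$, $0<k<1$, there are constants $a_m$ with $E[\exp(-s\sum_iX_i/a_m)]\to\exp(-s^k)$ [10, XIII.6]. With independent assignments, the normalized arm totals have joint Laplace transform
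$$\Big\{\sum_z\pi_zE[e^{-u_zX/a_m}]\Big\}^m\to\exp(-\pi_0u_0^k-\pi_1u_1^k).$$
The arms' shares of $\sum_iX_i$ therefore converge to $(B_0,B_1)$.

**F4.** Let $\zeta_i$ be i.i.d., bounded, centered, nondegenerate, and independent of coefficients $c_i$. If $\sum_ic_i\zeta_i=O_p(1)$, then $\sum_ic_i^2=O_p(1)$. Indeed, the conditional fourth moment of the sum is at most a constant times its squared conditional variance. By the Paley–Zygmund inequality, its square exceeds half that variance with probability bounded away from zero.

### A.1 Proof of Lemma 1

Equation (1) is the first-order condition for minimizing $\mathbb P_z[w\,\ell(\bar Y,a+bN)]$, where for the three links
$$\ell(y,\theta)=\tfrac12(y-\theta)^2,\qquad e^\theta-y\theta,\qquad \log(1+e^\theta)-y\theta .$$
For $y\in[0,1]$, each loss is nonnegative, convex in $y$, strictly convex in $\theta$, and at most one at $\theta=0$. The objective at the origin is thus at most $\mathbb P_z[\lambda]$.

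Take distinct support points $n_1,n_2$. Let $\hat q_j$ be the fraction of clusters in the arm with size $n_j$, and $\hat y_j$ their mean outcome. For every working correlation, the objective is at least
$$\sum_{j=1}^2\frac{\lambda(n_j)}{n_j}\,\hat q_j\,\ell(\hat y_j,a+bn_j).$$
Here $\hat q_j$ has a positive limit and $\hat y_j\to_pp_z(n_j)\in(0,1)$. The loss tends to infinity with $|\theta|$, uniformly for $y$ in compact subsets of $(0,1)$. Hence w.h.p. the objective exceeds its value at the origin outside a fixed compact set. Strict convexity gives uniqueness. $\square$

### A.2 Proof of Lemma 2

(a) Put $\hat\nu=\mathbb P[\lambda N]/\mathbb P[\lambda]$, $\hat\nu_z=\mathbb P_z[\lambda N]/\mathbb P_z[\lambda]$ and $\hat\omega_z=\mathbb P_z[wN]/\mathbb P_z[w]$. Since $1/d$ is strictly decreasing, $\hat\omega_z<\hat\nu_z$ w.h.p. By (1) and (2), the fitted line passes through $(\hat\omega_z,\tilde\eta_z)$ and $(\hat\nu_z,\tilde\mu_z)$. Therefore
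$$\hat b_z=\frac{\tilde\mu_z-\tilde\eta_z}{\hat\nu_z-\hat\omega_z},\qquad \hat\mu_z=\tilde\mu_z+\hat b_z(\hat\nu-\hat\nu_z). \tag{8}$$
Since $\Gamma_z=\hat\nu/\hat\nu_z$, this is (4) with $\kappa_z=\hat\nu_z/(\hat\nu_z-\hat\omega_z)$.

By F1, $\hat\omega_z$ converges uniformly over $\rho\in[\rho_0,1]$ to $E[wN]/E[w]$. This limit is finite, continuous in $\rho$, and strictly below the possibly infinite limit $E[\lambda N]/E[\lambda]$ of $\hat\nu_z$. The claims about $\kappa_z$ follow.

(b) Equations (1) and (2) give
$$e^{\hat a_z}\mathbb P_z[we^{\hat b_zN}]=\mathbb P_z[w\bar Y],\qquad e^{\hat a_z}G_z(\hat b_z)=\mathbb P_z[\lambda\bar Y].$$
The second equation yields (5) and, with Lemma 1, the bounds on $G_z(\hat b_z)$. The ratio of the two equations yields $D_z(\hat b_z)=\hat R_z$. Finally, $D_z(b)$ is the mean of $d(N)$ under weights $we^{bN}$. Its derivative is the weighted covariance of $d(N)$ and $N$, which is positive. $\square$

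### A.3 Proof of Lemma 3

(i) Write $X_b=\lambda\phi(bN)$ and fix $t>0$. The function $b\mapsto E[\min(X_b,m)]$ increases continuously from $0$ to $m$. For $m>t$, choose $b=b(m,t)$ at which it equals $t$. We claim that
$$mP(X_b>\epsilon m)\to0\quad\text{for every }\epsilon\in(0,1).$$

Suppose not. After decreasing $\epsilon$, we have $mP(X_b>\epsilon m)\ge\epsilon$ along a subsequence. For the log link, $b\le0$ would give $X_b\le\lambda$, and $mP(\lambda>\epsilon m)\to0$. Hence $b>0$ eventually along the subsequence, for either link.

Let $n$ be the least positive integer with $\lambda(n)\phi(bn)>\epsilon m$. Then $\{X_b>\epsilon m\}=\{N\ge n\}$, and so $\epsilon\le m\bar F(n)\le t/\epsilon$. This is impossible for bounded $N$, and otherwise forces $n\to\infty$. It also gives $\phi(bn)\ge\epsilon^2\phi(s_nn)$. For both links, this implies $\phi(bj)\ge\epsilon^2\phi(s_nj)$ for $1\le j\le n$. Thus
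$$t\ge E[X_b;N<n]\ge\epsilon^2\Lambda(n)\to\infty,$$
a contradiction that proves the claim.

By the claim, w.h.p. no sampled $X_b$ exceeds $m$. Moreover,
$$m^{-1}E[\min(X_b,m)^2]\le\epsilon t+mP(X_b>\epsilon m),$$
so the left side tends to zero. Chebyshev's inequality, conditional on the assignments, gives $G_z\{b(m,t)\}\to_pt$ in both arms.

Apply this to finitely many points $t_l=(1+\epsilon)^l$ extending beyond $[c,C]$. W.h.p., both arms have $G\{b(m,t_l)\}\in(t_{l-1},t_{l+1})$ at all these points. If $t_l\le G_z(b)\le t_{l+1}$, monotonicity then gives $b(m,t_{l-1})<b<b(m,t_{l+2})$, and hence $t_{l-2}<G_{1-z}(b)<t_{l+3}$. The ratio of the two arms lies between $(1+\epsilon)^{-3}$ and $(1+\epsilon)^3$. Since $\epsilon$ is arbitrary, (i) follows.

(ii) Take $n_j\to\infty$ with $\Lambda(n_j)\le C_0$. Set $m_j=\lfloor1/\bar F(n_j)\rfloor$ and $\beta_j=s_{n_j}$. Since $\lambda(n)\bar F(n)\to0$, we have $\beta_j>0$ eventually.

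The numbers of clusters of size at least $n_j$ in the two arms converge to independent Poisson variables with means $\pi_0$ and $\pi_1$. Let $A_j$ be the event that none of these clusters is treated and at least $x$ are controls. Its probability has a positive limit.

Each such control has $X_{\beta_j}\ge m_j$, so $G_0(\beta_j)\ge x$ on $A_j$. Given $A_j$ and the assignments, treated sizes are i.i.d. from the law of $N$ given $N<n_j$. The conditional mean of $G_1(\beta_j)$ is therefore eventually at most $2C_0$. By Markov's inequality, $G_1(\beta_j)\le4C_0$ with conditional probability at least one half. $\square$

### A.4 Proof of Theorem 2

(a) Here $E[\lambda N]=\infty$, so $\kappa_z\to_p1$. Applying F3 to $\lambda_iN_i$ gives $\Gamma_z\to_d\pi_z/B_z$ jointly. The result follows from (4).

(b, c) Write $N_i=\lceil\psi(T_i)\rceil$, with $T_i$ standard exponential and $\psi$ increasing. In both cases,
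$$\log\psi(t)=o(t),\qquad t\psi'(t)/\psi(t)\to1/k\in(1,\infty].$$
For the Weibull law this holds because $\psi(t)\propto t^{1/k}$. For the lognormal law, $\psi(t)\propto e^{\sigma q(t)}$, where $q(t)$ is the upper $e^{-t}$ normal quantile. Mills' ratio gives $q(t)\sim\sqrt{2t}$ and $q'(t)\sim1/q(t)$.

In particular, $\psi(t)/t^\gamma$ is eventually increasing for every $\gamma\in(1,1/k)$. Fix such a $\gamma$ and an arm $z$, and drop $z$ from the coefficients. Since $\tilde\mu_z>\tilde\eta_z$ is equivalent to $\hat R_z>D_z(0)$, we have $\hat b>0$ w.h.p. Put $L=\log m$ and $H_i=\lambda_i(e^{\hat bN_i}-1)$.

*Step 1: the slope tends to zero.* Fix $A_0$ and let $L'=L-A_0$. With limiting probability $1-\exp(-\pi_ze^{A_0})$, some cluster in arm $z$ has $T_i>L'$. Lemma 2 gives $G_z(\hat b)\le C$ w.h.p. On these events, $\hat b\le b'$, where the nonrandom $b'$ solves
$$\lambda\{\psi(L')\}\,e^{b'\psi(L')}=Cm .$$
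Now $b'\psi(L')\sim L'$, so $b'\to0$. Since $A_0$ is arbitrary, $\hat b\to_p0$.

*Step 2: reduction to a ratio.* For every $M$, w.h.p.,
$$0\le\mathbb P_z[w(e^{\hat bN}-1)]\le(e^{\hat bM}-1)\mathbb P_z[\lambda]+C/(\rho_0M).$$
This average is therefore $o_p(1)$, and (1) gives $e^{\hat a}=\tilde\eta_z+o_p(1)$. By (2),
$$e^{\hat a}\,\mathbb P_z[H]=\mathbb P_z[\lambda](\tilde\mu_z-e^{\hat a}).$$
It follows that $\sum_{Z_i=z}H_i\ge cm$ w.h.p. for some $c>0$, and that
$$\hat\mu_z=e^{\hat a}+(\tilde\mu_z-e^{\hat a})\frac{\mathbb P_z[\lambda]}{\mathbb P[\lambda]}\frac{\hat\pi_z}{\hat B_z},\qquad \hat B_z=\frac{\sum_{Z_i=z}H_i}{\sum_iH_i}.$$
It remains to show that $\hat B_z\to_dB_z$, jointly over the arms considered.

*Step 3: only the largest clusters contribute.* For $A>A_0$, we bound
$$E[\lambda(e^{b'N}-1);\,T\le L-A]$$
by splitting its integral over $t$ at $L'/2$.

For $t\le L'/2$ beyond a fixed constant, and for large $m$,
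$$b'\psi(t)\le b'\psi(L')(t/L')^\gamma\le\theta t$$
with a fixed $\theta\in(2^{1-\gamma},1)$. The integrand tends to zero pointwise and is dominated by a multiple of $\{1+\psi(t)\}e^{-(1-\theta)t}$. This part of the integral tends to zero.

For $L'/2\le t\le L-A$, use the concavity bound $1-u^\gamma\ge(2-2^{1-\gamma})(1-u)$ on $[1/2,1]$. Since $2-2^{1-\gamma}>1$, there is $\epsilon>0$ such that, for large $m$,
$$b'\{\psi(L')-\psi(t)\}\ge(1+\epsilon)(L'-t).$$
The integrand is then at most $2Ce^{b'+A_0}e^{-\epsilon(L'-t)}$. This part of the integral is at most $C'e^{-\epsilon A}$, with $C'$ independent of $A$ and $m$.

Let $\mathcal I_A=\{i:T_i>L-A\}$. Combine these bounds with Markov's inequality and Step 1, in which $A_0$ is arbitrary. We obtain that $m^{-1}\sum_{i\notin\mathcal I_A}H_i$ tends to zero in probability as $m\to\infty$ and then $A\to\infty$.

*Step 4: comparison of the largest clusters.* For fixed $A$, both $|\mathcal I_A|$ and $\max_{i\in\mathcal I_A}|T_i-L|$ are $O_p(1)$. Let $N^*$ be the largest size in arm $z$. By Steps 2 and 3, with probability arbitrarily near one for large $A$,
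$$\frac{cm}{2|\mathcal I_A|}\le\lambda(N^*)e^{\hat bN^*}\le Cm .$$
Since $\log\lambda(N^*)=o_p(L)$, we obtain $\hat bN^*=\{1+o_p(1)\}L$.

Suppose $k>0$. For $i,j\in\mathcal I_A$,
$$N_i/N_j=1+(T_i-T_j)/(kL)+o_p(1/L),$$
because rounding contributes only $O_p\{1/\psi(L)\}=o_p(1/L)$. Hence
$$H_i/H_j=e^{(T_i-T_j)/k}\{1+o_p(1)\}.$$
The variables $e^{T_i/k}$ are Pareto with index $k$, so their sum has exact order $m^{1/k}$ in probability. The terms outside $\mathcal I_A$ have expected total at most a constant times $m^{1/k}e^{-(1/k-1)A}$. Therefore
$$\hat B_z=\frac{\sum_{Z_i=z}e^{T_i/k}}{\sum_ie^{T_i/k}}+o_p(1),$$
and F3 proves (b).

Suppose $k=0$. Let $T_{(1)}>T_{(2)}$ be the two largest values in the trial. Their difference is standard exponential. For every $\gamma>1$, w.h.p.,
$$\frac{N_{(2)}}{N_{(1)}}\le\Big(\frac{T_{(2)}}{T_{(1)}}\Big)^\gamma+\frac1{\psi(T_{(1)})}=1-\frac{\gamma(T_{(1)}-T_{(2)})+o_p(1)}{L}.$$
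Since $N_{(1)}\ge N^*$ and $\gamma$ is arbitrary, $\hat b(N_{(1)}-N_{(2)})\to_p\infty$. The largest $H_i$ thus dominates the others in $\mathcal I_A$. By Step 3, $\hat B_z$ differs by $o_p(1)$ from the indicator that the largest cluster is in arm $z$. This proves (c). $\square$

### A.5 Proof of Lemma 4

Let $W=\sum_k(Y_k-\bar Y)^2$ be the within-cluster sum of squares, so $0\le W\le N$.

(a) Put $\theta=\rho/(1-\rho)$ and $u_\theta=N/(1+N\theta)$. After profiling out the coefficients and residual variance, maximum likelihood minimizes
$$\mathbb P[N]\log Q(\theta)+\mathbb P[\log(1+N\theta)],$$
where
$$Q(\theta)=\mathbb P[W]+\sum_z\hat\pi_z\min_{a,b}\mathbb P_z[u_\theta(\bar Y-a-bN)^2].$$
A minimizer exists w.h.p., because $Q\ge\mathbb P[W]>0$.

For fixed $\theta>0$, the weights $u_\theta$ are bounded above and away from zero. Including the slope reduces each minimum by a bounded multiple of the squared weighted covariance of $N$ and $\bar Y$, divided by the weighted variance of $N$. The numerator is $O_p(1)$ and the denominator diverges. Hence
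$$Q(\theta)\to_pq(\theta)=E[W]+\sum_z\pi_z\min_aE[u_\theta\{\bar Y(z)-a\}^2].$$
The function $q$ is continuous at zero by dominated convergence. Evaluating at $a=\mu_z$ gives
$$\frac{q(0)-q(\theta)}{\theta}\ge\pi_1vE\Big[\frac{N^2}{1+N\theta}\Big]\to\infty\quad\text{as }\theta\downarrow0 .$$
In contrast, $E[\log(1+N\theta)]\le\theta E[N]$. We can therefore choose $\theta_1>0$, and then $\theta_0>0$, so that
$$E[N]\log q(\theta_1)+E[\log(1+N\theta_1)]<E[N]\log q(\theta_0).$$
Since $Q$ is nonincreasing, the objective on $[0,\theta_0]$ is at least $\mathbb P[N]\log Q(\theta_0)$. Every minimizer thus exceeds $\theta_0$ w.h.p.

(b) The slope $\hat b_z$ has the sign of the $w$-weighted sample covariance of $N$ and $\bar Y$. By F1 with envelope $N^2$, this covariance is w.h.p. positive for all $\rho\in[0,1]$. Lemma 1 then gives constants with $0<c\le\hat f_z(n)\le C_n$.

A squared Pearson residual is at most $1/c+\hat f_z$. By (2), the mean square is at most $1/c+1$.

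The sum of residual products over ordered pairs in a cluster is
$$\{N(N-1)(\bar Y-\hat f_z)^2-W\}/\hat f_z\ \ge\ -N/c .$$
Fix an arm and a size $n\ge2$ in the support. Among those clusters, the average of the numerator is at least $n(n-1)$ times the sample variance of $\bar Y$, minus the average of $W$. This converges to $n(n-1)$ times the average covariance between members, which is positive.

Consequently, for each large fixed $M$, clusters of size at most $M$ w.h.p. contribute at least $c'm$, where $c'>0$ does not depend on $M$. Larger clusters contribute at least $-m\mathbb P[N;N>M]/c$, which w.h.p. exceeds $-c'm/2$ when $M$ is large enough. The number of ordered pairs is $m\{E[N(N-1)]+o_p(1)\}$. Hence $\hat\rho$ is w.h.p. bounded away from zero. $\square$

### A.6 Proof of Theorem 3

*Sufficiency.* Over the compact set in Lemma 1, the last summand in (3) has mean zero. For the logit, identity and log links, its envelope is a multiple of $\lambda$, $\lambda N$ and $\lambda e^{CN}$, respectively. These are square-integrable under the stated conditions, so F2 shows that (3) is $O_p(m^{-1/2})$.

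*Necessity in (b).* Take $p_1$ monotone and nonconstant, and suppose $\hat\mu_1$ is root-$m$ consistent. By (4), $\Gamma_1-1=O_p(m^{-1/2})$. With $X_i=\lambda_iN_i$, and using $E[\lambda^2]<\infty$, this gives
$$\frac{\sum_i(Z_i-\pi_1)X_i}{\sum_iX_i}=O_p(m^{-1/2}).$$
By F4, $\mathbb P[X^2]/\mathbb P[X]^2=O_p(1)$. However, for every $M$,
$$\mathbb P[X]\le M+\big(\mathbb P[X^2]\,\mathbb P[I\{X>M\}]\big)^{1/2}.$$
If $E[X^2]=\infty$, this inequality forces $\mathbb P[X]^2/\mathbb P[X^2]\to0$ almost surely, a contradiction.

*Necessity in (c).* Suppose $t_c=\sup\{t:E[e^{tN}]<\infty\}$ is finite. Then $N$ is unbounded, and $c_0=E[\lambda e^{t_cN/2}]$ is finite. Fix $\rho>0$, and choose (6) so that $R(\rho)E[w]>c_0$. Since $c_0\ge E[\lambda]$, we have $\hat b_1>0$ w.h.p. Hence
$$G_1(\hat b_1)\ge\hat R_1\mathbb P_1[w]\to_pR(\rho)E[w]>c_0 .$$

If $\hat\mu_1$ were root-$m$ consistent, (5) would give $G_0(\hat b_1)-G_1(\hat b_1)=O_p(m^{-1/2})$. We show that this forces $G_0(\hat b_1)\le c_0+o_p(1)$, which is a contradiction.

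Replace the control sizes by independent copies $N_i'$. This changes neither the treated-arm fit nor the distribution of the difference above. Put $X_i=\lambda(N_i)e^{\hat b_1N_i}$, and define $X_i'$ likewise. Subtracting the two differences gives
$$m^{-1/2}\sum_{Z_i=0}(X_i-X_i')=O_p(1).$$
Given the assignments and treated data, the summands are independent and symmetric. Inserting random signs and applying F4 gives $m^{-1}\sum_{Z_i=0}(X_i-X_i')^2=O_p(1)$.

Fix a size $n_1$ with probability $p>0$. When $N_i'=n_1$, the value $X_i'$ is w.h.p. bounded, by Lemma 1. Hence $\mathbb P_0[X^2I\{N'=n_1\}]=O_p(1)$. Given the original data, the ratio of this average to $\mathbb P_0[X^2]$ lies in $[0,1]$ and has mean $p$. It is therefore at least $p/2$ with probability at least $p/2$. It follows that $\mathbb P_0[X^2]=O_p(1)$.

Since $\mathbb P_0[e^{2bN}]\to\infty$ for every $b>t_c/2$, we obtain $\hat b_1\le t_c/2+o_p(1)$. For every $M$, the Cauchy–Schwarz inequality now gives
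$$G_0(\hat b_1)\le c_0+o_p(1)+\big(\mathbb P_0[X^2]\,\mathbb P_0[I\{N>M\}]\big)^{1/2}.$$
Letting $M\to\infty$ gives the required bound. $\square$

### A.7 Proof of Theorem 4

Define the centered functions of $N$
$$U=\lambda(N-\nu),\qquad J=1/d(N)-E[1/d(N)],\qquad h_z=\lambda\{p_z(N)-\mu_z\}.$$
Since $1/d$ is strictly decreasing, $E[UJ]<0$. In (8),
$$\hat b_z\to_p\frac{E[h_zJ]}{E[UJ]},\qquad \hat\nu-\hat\nu_z=\frac{\mathbb P[(1-I_z/\pi_z)U]}{E[\lambda]}+o_p(m^{-1/2}).$$
Put $h=h_1/\pi_1+h_0/\pi_0$ and $b=E[hJ]/E[UJ]$. The influence function of $\hat\Delta$, multiplied by $E[\lambda]$, is then
$$e+(h_1-h_0)+(Z-\pi_1)(h-bU),\qquad e=\Big(\frac{I_1}{\pi_1}-\frac{I_0}{\pi_0}\Big)\lambda\{\bar Y-p_Z(N)\}.$$
For the IEE, replace $b$ by zero. The three terms are uncorrelated. Writing $\|\cdot\|$ for the $L^2$ norm and $V_0=\|e\|^2+\|h_1-h_0\|^2$,
$$\frac{V_{CS}}{V_{IEE}}=\frac{V_0+\pi_0\pi_1\|h-bU\|^2}{V_0+\pi_0\pi_1\|h\|^2}. \tag{9}$$

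The bound now follows from the standard calculation of the norm of an oblique projection. The function $h-bU$ is orthogonal to $J$, so its squared correlation with $U$ is at most $1-r^2$. Its distance from the span of $U$ is thus at least $|r|\,\|h-bU\|$. That distance is at most $\|h\|$, so (9) is at most $1/r^2$.

If $r^2<1$, take $h^*=J-UE[UJ]/E[U^2]$. Substitution shows that $\|h-bU\|^2/\|h\|^2=1/r^2$ at $h=h^*$. Approximate $h^*$ in $L^2$ by centered functions $g$ of finite support, and set
$$Y_k(0)=Y_k(1)=\tfrac12+\epsilon\,g(N)/\lambda$$
with $\epsilon$ small. These outcomes satisfy A3 and have $V_0=0$, so the bound is sharp. If $r^2=1$, noisy outcomes with constant conditional means attain it.

Finally, two support points give $r^2=1$. Conversely, $r^2=1$ implies that every support point solves $\{\lambda(n)(n-\nu)-c_1\}d(n)=c_2$ for some constants $c_1,c_2$. For $\lambda=1$, this equation is quadratic. For $\lambda=N$, it is cubic, with roots summing to $\nu-(1-\rho)/\rho$. This is less than the largest support point, so the three roots cannot all be support points. $\square$

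### A.8 Proof of Theorem 5

The proof of Lemma 1 applies to (7), because $S$ takes at least two values and $\lambda/N\le\lambda/d(S)\le\lambda$. Since $d(S)$ is affine in $S$, (2) and (3) also remain valid. Both $S$ and the coefficients are bounded w.h.p., so the summands in (3) have an envelope proportional to $\lambda$. F1 gives consistency, and F2 gives the root-$m$ rate when $E[\lambda^2]<\infty$.

If $\hat\rho$ converges, F1 and strict convexity show that $(\hat a_z,\hat b_z)$ converges to the minimizer of the population loss. Let $f_z$ be the corresponding fitted function. Dominated convergence gives $\lambda\hat f_z\to\lambda f_z$ in $L^2$, in probability. Asymptotic equicontinuity of the Donsker class [17, Lemma 19.24] then allows $\hat f_z$ to be replaced by $f_z$ in (3), with error $o_p(m^{-1/2})$. Thus $\hat\mu_z$ has influence function
$$\mathrm{IF}_z=\frac{\lambda}{E[\lambda]}\Big\{\frac{I_z}{\pi_z}(\bar Y-f_z)+f_z-\mu_z\Big\}.$$
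The central limit theorem gives the result with $V=E[(\mathrm{IF}_1-\mathrm{IF}_0)^2]$. Consistency of the variance estimator follows from F1, with an envelope proportional to $\lambda^2$. $\square$
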